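# The Exact Limit of Improving the Breakdown Point with Iterated Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much robustness can be gained by calling a regression algorithm repeatedly with an adjusted prior, as in the REWRAP framework of Fan, Ng and Hu. When $k$ responses are corrupted, let the *level* $\kappa$ be the largest share of the design's energy, in any direction, that $2k$ samples carry. Suppose that at level $\kappa$ an algorithm has squared error at most $1/s$ times the noise energy. We prove that REWRAP extends it to every level below $\kappa/(1-s)$ while preserving its *price* $(1-s)/\kappa$, and that no rule for updating a Gaussian prior can guarantee more. The least possible price is exactly $1$ on every design. Using REWRAP as a reduction, we then prove that attaining price $1.01$ is NP-hard, however small the fixed level is. Finally, we show that the hard thresholding algorithm CRR and its wrapped version CORALS fail on the same designs just above level $2/3$, while CRR needs no prior below that level.

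## 1 Introduction

Robust regression seeks a linear model when some responses have been chosen by an opponent. Given covariates $X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{d\times n}$, responses $\mathbf y\in\mathbb R^n$ and a corruption index $k\ge1$, the fit of a coefficient vector is measured by

$$
f(\mathbf w)=\min_{|S|=k}\ \sum_{i\notin S}(y_i-\mathbf x_i^T\mathbf w)^2. \tag{1}
$$

Against oblivious attacks, Bhatia et al. [4] proved the consistency of CRR. Suggala et al. [5] tolerated a corrupted fraction approaching one, and gave a one-dimensional example in which fixed thresholding fails. Against adaptive attacks on Gaussian designs, TORRENT [3] is known to tolerate a fraction $1/65$, reweighted least squares [6] a fraction $1/5.25$, and $\ell_1$ regression [7, 8] about $0.239$. For deterministic designs, guarantees follow from restricted isometry results for thresholding [9, 10] and for $\ell_1$ minimization [11].

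On the negative side, minimizing (1) is NP-hard [12], and sparse regression has computational gaps on ill-conditioned designs [13]. There is also evidence of computational barriers under random designs with contaminated responses [14]. These results do not decide whether the optimal error can be attained efficiently on designs so well conditioned that hard thresholding converges.

Another approach adds prior information. Fan, Li and Hu [2] inserted a Gaussian prior into CRR and called the result TRIP. Fan, Ng and Hu [1] proposed REWRAP, which removes the resulting bias by repeatedly centering the prior at the last estimate. For CORALS, their wrapped version of CRR, they report that the guaranteed breakdown point rises from $0.6\%$ to $1\%$. Those figures compare two sufficient conditions. They leave open what the framework gives for a general algorithm, and whether better update rules give more.

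**Contribution:** We prove an exact law by which REWRAP exchanges noise stability for robustness (Theorem 1), with a matching lower bound for all update rules (Theorem 3). We find the optimal stability on every design and show that the exchange preserves optimality (Theorem 2). We then use the framework to prove that near-optimal stability is NP-hard at arbitrarily small levels (Theorem 4). To our knowledge, no hardness result was known in this regime. Theorems 5 and 6 show that priors do not raise the worst-case breakdown level of CRR. The lower bounds concern worst-case designs and noise; they do not determine a threshold for Gaussian designs.

**Paper Organization:** Section 2 defines the setting. Section 3 gives the exchange law and Section 4 states its limits. Section 5 presents the example for CORALS, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Problem Formulation

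The model is $\mathbf y=X^T\mathbf w^*+\mathbf b^*+\boldsymbol\epsilon$, where $\|\mathbf b^*\|_0\le k$ and $\boldsymbol\epsilon$ is arbitrary. In particular, $f(\mathbf w^*)\le\|\boldsymbol\epsilon\|^2$. We assume that $G=XX^T$ is invertible and write $\|\mathbf u\|_H^2=\mathbf u^TH\mathbf u$. The matrix $X_U$ consists of the columns indexed by $U$.

**Definition 1 (Level).** The level $\kappa(X)$ is the least $\kappa$ such that $X_UX_U^T\preceq\kappa G$ whenever $|U|\le2k$.

In terms of the subset strong convexity and smoothness (SSC/SSS) constants of [3], $\kappa(X)\le\Lambda_{2k}/\lambda_n$. Equality holds for the best constants when $G$ is a multiple of the identity. Without noise, every $\mathbf w^*$ is identifiable exactly when $\kappa(X)<1$. Appendix B converts levels into corrupted fractions for Gaussian designs.

**Definition 2 (Stability and price).** An estimator has stability $s$ on $X$ if

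$$
s\|\hat{\mathbf w}-\mathbf w\|_G^2\le f(\mathbf w)\qquad\text{for all }\mathbf y,\mathbf w.
$$

The price of stability $s$ at level $\kappa$ is $(1-s)/\kappa$.

This is the usual guarantee $\|X^T(\hat{\mathbf w}-\mathbf w^*)\|\le\|\boldsymbol\epsilon\|/\sqrt s$ with an unknown noise level. Without corruptions, least squares has $s=1$. The price is therefore the stability lost per unit of level.

A Gaussian prior is specified by a center $\boldsymbol\mu$ and a penalty matrix $M\succeq0$.

**Definition 3 (Base algorithm).** A $(\kappa,s)$-algorithm takes $(X,\mathbf y,k,\boldsymbol\mu,M)$ as input. Whenever $X_UX_U^T\preceq\kappa(G+M)$ for all $|U|\le2k$, its output satisfies

$$
s\|\hat{\mathbf w}-\mathbf w\|_{G+M}^2\le f(\mathbf w)+\|\mathbf w-\boldsymbol\mu\|_M^2\qquad\text{for all }\mathbf w. \tag{2}
$$

This formalizes the property required in [1]: a prior weakens the convergence condition but introduces bias. It needs no special structure. Any estimator with stability $s$ on all designs of level at most $\kappa$ yields a $(\kappa_1,s)$-algorithm for each $\kappa_1<\kappa$ (Appendix A).

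## 3 Methodology

### 3.1 Regression with a General Prior Update

We allow far more general updates than [1] uses.

> **Algorithm 1: REWRAP with a general update rule**
>
> 1. Give the rule $X$, $k$ and the least-squares estimate $G^{-1}X\mathbf y$.
> 2. In round $t$, the rule chooses $(\boldsymbol\mu_t,M_t)$ from everything it has seen. It receives the output $\mathbf w^{t+1}$ of the base algorithm with this prior.
> 3. The final estimate is any function of the transcript.

Rules are deterministic and may use unlimited computation. They include momentum, extrapolation and anisotropic covariance updates. The *simple rule* takes $\boldsymbol\mu_t=\mathbf w^t$ and $M_t=\tau G$. After whitening, this is the rule of [1], a form of the proximal point method [15].

### 3.2 Exchanging Stability for Robustness

**Theorem 1.** *Consider a $(\kappa,s)$-algorithm with $0<s<1$, and let $\kappa<\kappa'<\kappa/(1-s)$. Put*

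$$
\tau=\frac{\kappa'}{\kappa}-1,\qquad s'=1-(1-s)\frac{\kappa'}{\kappa},\qquad q=\frac{\tau}{s(1+\tau)}. \tag{3}
$$

*Then $q<1$, and on every design of level at most $\kappa'$ the simple rule satisfies*

$$
\|\mathbf w^t-\mathbf w\|_G^2\le q^t\|\mathbf w^0-\mathbf w\|_G^2+\frac{f(\mathbf w)}{s'}\qquad\text{for all }\mathbf w.
$$

Thus every stable algorithm can be extended to a higher level. Since $(1-s')/\kappa'=(1-s)/\kappa$, the price is conserved. A second application of the theorem therefore reaches the same limit, which is the reciprocal of the price.

On Gaussian designs, the same law holds for the corrupted fraction itself.

**Corollary 1.** *Suppose that, with probability $1-\delta$ over a standard Gaussian $d\times N$ design, an algorithm satisfies $sN\|\hat{\mathbf w}-\mathbf w\|^2\le f(\mathbf w)$ for all $\mathbf y,\mathbf w$, with $k=\alpha N$. Choose $m$ such that*

$$
B=\big(\sqrt m+\sqrt d+\sqrt{2\log(1/\delta)}\big)^2<sN.
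$$

*The algorithm can be wrapped so that, on $n=N-m$ Gaussian samples and with the same $k$, it satisfies $\limsup_t\|\mathbf w^t-\mathbf w\|^2\le f(\mathbf w)/(sN-B)$ for all $\mathbf y,\mathbf w$, with probability at least $1-2\delta$.*

When $N\gg d+\log(1/\delta)$, the tolerated fraction $k/n$ approaches $\alpha/(1-s)$.

## 4 Theoretical Analysis

We first find the best possible price. We then show that updating the prior cannot lower the price, and that efficient algorithms cannot approach the best one.

**Theorem 2.** *For every $\kappa\in(0,1)$, a $(\kappa,1-\kappa)$-algorithm exists. Conversely, on every design $X$, no estimator has stability greater than $1-\kappa(X)$.*

The optimal error bound is thus $\|\boldsymbol\epsilon\|/\sqrt{1-\kappa}$. This is half the bound that the triangle inequality gives for the minimizer of (1). The proof adapts the intersecting-balls argument behind Kirszbraun's theorem [17]. Lipschitz extension has previously been used to construct stable decoders in [18].

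If $s=1-\kappa$, then (3) gives $s'=1-\kappa'$. So an algorithm that is optimal at a single level, however small, can be wrapped into one that is optimal at every higher level below $1$. For such an algorithm, no method of any kind improves on Theorem 1. The next result shows that, within the framework, Theorem 1 is also sharp at every other price.

**Theorem 3.** *Let $0<\kappa<\kappa'<1$ with $\kappa'$ rational, and let $0<s\le1-\kappa$. There are a $(\kappa,s)$-algorithm and a design of level $\kappa'$ on which no update rule has stability greater than*

$$
\max\Big\{0,\ 1-(1-s)\frac{\kappa'}{\kappa}\Big\}.
$$

*This holds for any number of rounds.*

The simple rule is therefore optimal as a black-box method. Theorem 3 leaves open whether an algorithm with full access to the responses could attain price $1$ efficiently. Our main lower bound rules this out.

**Theorem 4.** *Fix any $\kappa\in(0,7/8]$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm, given rational $(X,\mathbf y)$ and $k$ with $\kappa(X)\le\kappa$, always returns $\hat{\mathbf w}$ with*

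$$
(1-1.01\kappa)\|\hat{\mathbf w}-\mathbf w\|_G^2\le f(\mathbf w)+1\qquad\text{for all }\mathbf w. \tag{4}
$$

The additive $1$ allows for numerical error. The reduction is itself an instance of REWRAP. We encode two formulas in one regression problem, so that the sign of one coefficient tells which formula is satisfiable. The other coefficients need not be identifiable. An anisotropic prior lowers the level to $\kappa$, and a constant number of rounds with an algorithm satisfying (4) reveals the sign.

Price $3$, in contrast, is attained efficiently by CRR. Its iteration is

$$
\mathbf w^{t+1}=G^{-1}X\big(\mathbf y-HT_k(\mathbf y-X^T\mathbf w^t)\big),
$$

where $HT_k$ keeps the $k$ entries of largest magnitude.

**Theorem 5.** *If $\kappa(X)\le\kappa<2/3$, then from any starting point CRR satisfies*

$$
(1-\tfrac32\kappa)^2\limsup_t\|\mathbf w^t-\mathbf w\|_G^2\le f(\mathbf w)\qquad\text{for all }\mathbf w.
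$$

*For each fixed $s<(1-\frac32\kappa)^2$, it can be stopped in polynomial time with $s\|\mathbf w^t-\mathbf w\|_G^2\le f(\mathbf w)+1$ for all $\mathbf w$.*

On Gaussian designs with $n/d$ large, CRR therefore tolerates $10\%$ adaptive corruptions without any prior (Appendix B).

Eliminating $\mathbf w$ gives a sparse recovery problem whose rescaled restricted isometry constant is at most $\kappa/(2-\kappa)$. Level $2/3$ corresponds to $\delta_{2k}=1/2$, essentially the constant that Jain et al. [10] obtained for a related algorithm. We include Theorem 5 because it makes the following example sharp.

## 5 An Example for CORALS

### 5.1 Data and Corruption Method

Take $d=1$, an integer $j\ge1$, $k=j+1$ and $a\in(0,1)$. Choose $\ell$ so large that $\zeta=\sqrt{ja/\ell}\le a$. The true coefficient is $R>0$, and there is no noise.

| Group | Samples | $x_i$ | $y_i$ | Status |
|---|---|---|---|---|
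| 1 | $j$ | $1$ | $R$ | clean |
| 2 | $1$ | $1$ | $-jR$ | corrupted |
| 3 | $j$ | $1$ | $-aR$ | corrupted |
| 4 | $\ell$ | $\zeta$ | $\zeta R$ | clean |

The level is $(2j+1+\zeta^2)/(2j+1+ja)$, which tends to $2/3$ as $j\to\infty$ and $a\to1$.

### 5.2 Recovery Effects

**Theorem 6.** *On these data the following hold.*

*(a) Started from least squares, CRR and CORALS return $0$ for every $R$ and every sequence of penalties. So does any rule that centers the prior at affine combinations of earlier estimates and returns its last estimate.*

*(b) Suppose that each call runs TRIP for a prescribed number of steps or to convergence. Then any update rule that stops on the input $\mathbf y=\mathbf 0$ returns the same estimate for all sufficiently large $R$.*

In both cases the error is unbounded. Part (b) uses the fact that the rule is not told the scale of the responses.

The example also clarifies the gain reported in [1]. Take $a=6/7$ and $j$ large, and normalize $G=1$. Then $\Lambda_{2k}\approx0.7$ and $\Lambda_k\approx0.35$. With $\tau=0.45$, both convergence inequalities of [1] hold:

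$$
\frac{2\Lambda_{2k}}{1+\tau}\approx0.97<1,\qquad \frac{2\tau(\sqrt{\Lambda_{2k}}+\sqrt{\Lambda_k})}{1+\tau}\approx0.89<1.
$$

CORALS nevertheless fails, so these inequalities alone are insufficient. The theorems of [1] make further assumptions that the example does not meet, and the example does not contradict the experiments there.

Applying Theorem 1 to the bound of Theorem 5 gives the limit $1/(3-9\kappa/4)$. This always exceeds $\kappa$ and never reaches $2/3$. Wrapping can thus improve a guarantee for CRR without improving its worst-case breakdown level.

## 6 Conclusion

Iterated priors exchange stability for robustness at an exact rate, and the simple update rule attains it. The optimal price is $1$, while price $1.01$ is NP-hard at arbitrarily small levels. We have not determined the best price attainable in polynomial time, and neither $1.01$ nor $3$ has been optimized. By Theorem 1, a base algorithm of price $p$ at any one level gives recovery at all levels below $1/p$.

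## Appendix A: Adding a Prior to an Arbitrary Estimator

We represent the prior by pseudo-observations, as in [16], and split them finely so that trimming removes little of it.

Write $M=\sum_j\mathbf m_j\mathbf m_j^T$. For each $j$, append $N$ copies of the sample $(\mathbf m_j/\sqrt N,\ \mathbf m_j^T\boldsymbol\mu/\sqrt N)$. The new Gram matrix is $G+M$, and the new objective (1) is at most $f(\mathbf w)+\|\mathbf w-\boldsymbol\mu\|_M^2$.

Any $2k$ appended samples have Gram matrix at most $(2k/N)M$. Hence, if $X_UX_U^T\preceq\kappa_1(G+M)$ for all $|U|\le2k$, the enlarged design has level at most $\kappa_1+2k/N$. For large $N$ this is at most $\kappa$, and stability on the enlarged data gives (2).

## Appendix B: SSC/SSS Guarantees for Gaussian Designs

Let $X$ be standard Gaussian and $k=\alpha n$. For $g\sim\mathcal N(0,1)$, choose $\theta$ with $\Pr(|g|>\theta)=2\alpha$, and put $\Gamma(\alpha)=\mathbb E[g^2\mathbf 1\{|g|>\theta\}]$.

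Let $\nu(\mathbf z)$ be the Euclidean norm of the $2k$ largest entries of $\mathbf z$ in magnitude. Since $\nu(\mathbf z)^2\le2k\theta^2+\sum_i(z_i^2-\theta^2)_+$, a standard Gaussian vector satisfies $\mathbb E\nu(\mathbf g)^2\le n\Gamma(\alpha)$. The Chevet–Gordon inequality [19] gives

$$
\mathbb E\max_{\|\mathbf u\|=1}\nu(X^T\mathbf u)\le\mathbb E\nu(\mathbf g)+\sqrt d.
$$

This maximum is $1$-Lipschitz in $X$, so it exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Also, each of the bounds

$$
\sigma_{\min}(X)\ge\sqrt n-\sqrt d-t,\qquad\sigma_{\max}(X)\le\sqrt n+\sqrt d+t \tag{5}
$$

fails with probability at most $e^{-t^2/2}$ [20]. Thus $\kappa(X)\le\Gamma(\alpha)+o(1)$ with probability tending to one as $n/d\to\infty$. Finally, $\Gamma(0.1)\approx0.650<2/3$.

## Appendix C: Proofs

### Proof of Theorem 1 and Corollary 1

With $M=\tau G$ we have $X_UX_U^T\preceq\kappa'G=\kappa(G+M)$. Hence (2) gives

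$$
s(1+\tau)\|\mathbf w^{t+1}-\mathbf w\|_G^2\le f(\mathbf w)+\tau\|\mathbf w^t-\mathbf w\|_G^2.
$$

Since $s(1+\tau)-\tau=s'>0$, we have $q<1$, and summing the geometric series proves the theorem.

For the corollary, draw $m$ further Gaussian covariates $X'$ once. In round $t$, give them the responses $X'^T\mathbf w^t$ and run the algorithm on all $N$ samples. By (5), $\|X'\|^2\le B$ with probability at least $1-\delta$. When both events hold,

$$
sN\|\mathbf w^{t+1}-\mathbf w\|^2\le f(\mathbf w)+B\|\mathbf w^t-\mathbf w\|^2
$$

in every round, and the claim follows. ∎

### Proof of Theorem 2

Put $H=G+M$ and $F(\mathbf w)=f(\mathbf w)+\|\mathbf w-\boldsymbol\mu\|_M^2$. We claim that every finitely supported random vector $\mathbf w$ satisfies

$$
\mathbb EF(\mathbf w)\ge(1-\kappa)\,\mathbb E\|\mathbf w-\mathbb E\mathbf w\|_H^2. \tag{6}
$$

Let $S$ attain (1) for $\mathbf w$. Put $r_i=y_i-\mathbf x_i^T\mathbf w$ and $a_i=\mathbf 1\{i\notin S\}$, and let primes denote an independent copy. Then

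$$
\mathbb E\big[a_ia_i'(r_i-r_i')^2\big]=2\,\mathbb E[a_i]\,\mathbb E[a_ir_i^2]-2\big(\mathbb E[a_ir_i]\big)^2\le2\,\mathbb E[a_ir_i^2].
$$

Also $\mathbb E\|\mathbf w-\mathbf w'\|_M^2\le2\,\mathbb E\|\mathbf w-\boldsymbol\mu\|_M^2$. Adding these inequalities, with $U=S\cup S'$, gives

$$
2\,\mathbb EF(\mathbf w)\ge\mathbb E\big[\|\mathbf w-\mathbf w'\|_H^2-\|X_U^T(\mathbf w-\mathbf w')\|^2\big]\ge(1-\kappa)\,\mathbb E\|\mathbf w-\mathbf w'\|_H^2.
$$

This is (6).

Given $\mathbf w_1,\dots,\mathbf w_p$, let $\mathbf v$ minimize $\max_j\{(1-\kappa)\|\mathbf v-\mathbf w_j\|_H^2-F(\mathbf w_j)\}$. By the subgradient condition, $\mathbf v$ is a convex combination of those $\mathbf w_j$ that attain the maximum. Averaging with these weights and using (6) shows that the maximum is at most zero.

Thus the compact sets $\{\mathbf v:(1-\kappa)\|\mathbf v-\mathbf w\|_H^2\le F(\mathbf w)\}$, indexed by $\mathbf w$, have the finite intersection property. They have a common point, which satisfies (2) with $s=1-\kappa$.

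For the converse, choose $\mathbf u\ne\mathbf 0$ and $|U|\le2k$ with $\|X_U^T\mathbf u\|^2=\kappa(X)\|\mathbf u\|_G^2$. Partition $U$ into sets $S,S'$ of size at most $k$. Let $\mathbf y$ equal $X^T\mathbf u$ on $S$ and zero elsewhere. Since $f(\mathbf 0)=0$, positive stability forces $\hat{\mathbf w}=\mathbf 0$. Trimming $S'$ gives $f(\mathbf u)\le(1-\kappa(X))\|\mathbf u\|_G^2$, so $s\le1-\kappa(X)$. ∎

### Proof of Theorem 3

Define $\tau$ and $s'$ by (3), and put $\bar s=\max\{s',0\}$. Since $1-s\ge\kappa$, we have $\bar s\le1-\kappa'$. Take $d=1$, with $p$ covariates equal to $1$ and $2k$ equal to $0$, where $2k/p=\kappa'$. Then $G=p$ and the level is $\kappa'$.

*The base algorithm.* On this design, the condition in Definition 3 is $M\ge\tau G$. Since $s-s'=(1-s)\tau$, it implies $s(G+M)\le\bar sG+M$.

Call $\mathbf y$ *quiet* if $f(w)\ge\bar sGw^2$ for all $w$. On quiet data with $M\ge\tau G$, the algorithm returns $\hat w=M\mu/(\bar sG+M)$. Completing the square gives

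$$
s(G+M)(w-\hat w)^2\le(\bar sG+M)(w-\hat w)^2\le\bar sGw^2+M(w-\mu)^2,
$$

so (2) holds. On all other inputs, use the algorithm of Theorem 2. The answers of this base algorithm are identical on all quiet data.

*Two quiet data sets.* Let $\mathbf y^\circ$ equal $p$ on one sample with covariate $1$, and zero elsewhere. It is quiet because $f(w)\ge(p-2k)w^2=(1-\kappa')Gw^2$.

Let $\mathbf y^c$ equal $1$ on the samples with covariate $1$, and $c$ on the others. For these data,

$$
f(w)=\min\big\{(p-k)(w-1)^2+2kc^2,\ \ p(w-1)^2+kc^2\big\}.
$$

For $A>0$ and $B\ge0$, the minimum of $(A(w-1)^2+B)/w^2$ is $AB/(A+B)$. Hence $\min_{w\ne0}f(w)/(Gw^2)$ is continuous in $c$, vanishes at $c=0$, and tends to $1-\kappa'/2>\bar s$ as $c\to\infty$. Choose $c$ so that it equals $\bar s$. Then $\mathbf y^c$ is quiet.

Both data sets have least-squares estimate $1$, so every rule sees the same transcript on both. Positive stability forces the output $0$ on $\mathbf y^\circ$, where $f(0)=0$. On $\mathbf y^c$, the output $0$ violates every stability greater than $\bar s$. ∎

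### Proof of Theorem 4

We use Håstad's theorem [21] in the following form. There is a polynomial-time map from Boolean formulas to systems of equations $v_iv_jv_l=\pm1$, each on three distinct variables with values in $\{\pm1\}$, such that:

- if the formula is satisfiable, some assignment violates at most a fraction $0.001$ of the equations;
- otherwise, every assignment violates at least a fraction $0.499$.

It suffices to construct a polynomial-time procedure that selects one of two formulas, and selects the satisfiable one whenever exactly one is satisfiable. Applying it to the two restrictions of a formula, one variable at a time, then finds a satisfying assignment if one exists. This observation is due to Selman [22].

Assume, then, that exactly one formula is satisfiable. Map the formulas to two systems on disjoint variables, and discard unused variables. Repeat equations so that each system has exactly $k\ge1000$ of them. Call the system from the satisfiable formula *good* and the other *bad*.

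**Step 1: the data.** The coefficient vector is $\mathbf w=(m,\mathbf v)$, where $m$ is a scalar and $\mathbf v$ has one real coordinate per variable. Set $\sigma_E=1$ for equations $E$ of the first system and $\sigma_E=-1$ for those of the second. Write $\mathbf v_E$ for the three coordinates in $E$. For each of the four assignments $\mathbf a\in\{\pm1\}^3$ that satisfy $E$, create a sample with

$$
\mathbf x_{E,\mathbf a}^T\mathbf w=\sigma_Em+\langle\mathbf a,\mathbf v_E\rangle,\qquad y_{E,\mathbf a}=-\tfrac12.
$$

These four samples form the *block* of $E$. On a block, the functions $1,a_1,a_2,a_3$ are orthogonal. Hence $G$ is diagonal, and

$$
\|\mathbf w\|_G^2=8km^2+4\sum_E\|\mathbf v_E\|^2.
$$

Define $\mathbf w^*=(m^*,\mathbf v^*)$ as follows. Choose $m^*=\pm\frac12$ so that $\sigma_Em^*=\frac12$ on the good system. Let $\mathbf v^*$ be a best assignment on the good system and zero on the bad one.

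All residuals in the bad system vanish. In the good system their magnitudes are $|1+\langle\mathbf a,\mathbf v_E^*\rangle|$. These are $(4,0,0,0)$ for a satisfied equation and $(2,2,2,2)$ for a violated one. Trimming the largest residual in each good block gives

$$
f(\mathbf w^*)+1\le0.012k+1\le0.013k,\qquad\|\mathbf w^*\|_G^2=14k. \tag{7}
$$

**Step 2: the coefficient $m$ is identifiable.** We claim that, for every $\mathbf w$ and every $|U|\le2k$, the vector $\mathbf z=X^T\mathbf w$ satisfies

$$
\|\mathbf z_{U^c}\|^2\ge0.9\,km^2. \tag{8}
$$

Assume $m\ne0$. Let $n_E$ be the number of samples of block $E$ that lie in $U$. Let $e_E$ be the sum of $z_{E,\mathbf a}^2$ over its other samples, and put

$$
c_E=e_E+2m^2(n_E-1).
$$

If $n_E=0$, then $e_E\ge4m^2$. Thus $c_E\ge2m^2$ whenever $n_E\ne1$, and $c_E\ge0$ always.

On the bad system, $\beta=\sigma_Em$ does not depend on $E$. Assign $\xi_i=\operatorname{sign}(\beta v_i)$ to its variables, with $\operatorname{sign}0=1$. Suppose that $\boldsymbol\xi$ violates $E$ and that $n_E=1$. The sample in $U$ corresponds to an assignment satisfying $E$, so it differs from $\boldsymbol\xi$ at some variable $i$.

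The two samples with $a_i=\xi_i$ therefore lie outside $U$. Their entries of $\mathbf z$ sum to $2\beta+2\xi_iv_i$, which has magnitude at least $2|m|$. Their squares consequently sum to at least $2m^2$.

So $c_E\ge2m^2$ for each of the at least $0.499k$ equations violated by $\boldsymbol\xi$. There are $2k$ blocks and $|U|\le2k$, whence

$$
\|\mathbf z_{U^c}\|^2\ge\sum_Ec_E\ge0.998\,km^2.
$$

This proves (8).

**Step 3: the prior.** Define the diagonal quadratic form

$$
Q(\mathbf w)=\|\mathbf w\|_G^2-0.9\,km^2.
$$

Then $Q(\mathbf w)\ge\|\mathbf w\|^2$, and (8) says that $\|X_U^T\mathbf w\|^2\le Q(\mathbf w)$.

Let $c=1/80$, and fix a rational $\kappa_1<\kappa$ with $(1+c)\kappa_1\ge1.01\kappa$. Define $M$ by

$$
\|\mathbf w\|_{G+M}^2=Q(\mathbf w)/\kappa_1.
$$

This matrix is diagonal. It is positive definite because $\kappa_1<7/8<7.1/8$. It does not depend on which system is good.

To impose the prior $(\boldsymbol\mu,M)$, append $D^2M_{jj}$ copies of the sample $(\mathbf e_j/D,\ \mu_j/D)$ for each coordinate $j$. Choose an integer $D$ of polynomial size so that these counts are integers and $\kappa_1(1+2k/D^2)\le\kappa$.

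The enlarged design has Gram matrix $G+M$. In direction $\mathbf w$, any $2k$ of its samples carry energy at most

$$
Q(\mathbf w)+2kD^{-2}\|\mathbf w\|^2\le(1+2k/D^2)\,Q(\mathbf w)\le\kappa\|\mathbf w\|_{G+M}^2.
$$

Its level is therefore at most $\kappa$.

**Step 4: the iteration.** Start at $\mathbf w^0=\mathbf 0$. Let $\mathbf w^{t+1}$ be the output of the assumed algorithm on the enlarged data with $\boldsymbol\mu=\mathbf w^t$. Write $m_t$ for the first coordinate of $\mathbf w^t$, and put

$$
Q_t=Q(\mathbf w^t-\mathbf w^*),\qquad\Phi_t=0.9\,k(m_t-m^*)^2,\qquad s_1=1-(1+c)\kappa_1.
$$

We have $0<s_1\le1-1.01\kappa$. By (4) and (7),

$$
\frac{s_1}{\kappa_1}Q_{t+1}\le0.013k+\|\mathbf w^t-\mathbf w^*\|_M^2=0.013k+\frac{1-\kappa_1}{\kappa_1}Q_t-\Phi_t.
$$

With $h=\kappa_1/s_1$ and $\rho=1+ch$, this becomes

$$
Q_{t+1}\le\rho Q_t-h(\Phi_t-0.013k).
$$

Choose $T$, depending only on $\kappa$, with $\rho^T\ge10$. Divide by $\rho^{t+1}$ and sum over $t<T$ to obtain

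$$
\sum_{t<T}h\rho^{-t-1}(\Phi_t-0.013k)\le Q_0\le14k.
$$

The weights $h\rho^{-t-1}$ sum to $(1-\rho^{-T})/c\ge72$. Let $\bar m$ be the corresponding weighted average of the $m_t$. By Jensen's inequality,

$$
(\bar m-m^*)^2\le\frac{14/72+0.013}{0.9}<\frac14.
$$

Hence $\bar m$ has the sign of $m^*$, which identifies the good system.

The procedure makes a constant number of calls, so it runs in polynomial time. If the assumption on the formulas fails, the level promise may fail too. We therefore cut off each call at its polynomial time bound, and select either formula if no valid output is returned. ∎

### Proof of Theorem 5

Let $P=X^TG^{-1}X$, $\mathbf r=\mathbf y-X^T\mathbf w^t$ and $\boldsymbol\psi=\mathbf r-HT_k(\mathbf r)$. Then $f(\mathbf w^t)=\|\boldsymbol\psi\|^2$ and $X^T(\mathbf w^{t+1}-\mathbf w^t)=P\boldsymbol\psi$. Therefore

$$
f(\mathbf w^{t+1})\le\|\boldsymbol\psi-P\boldsymbol\psi\|^2=f(\mathbf w^t)-\|P\boldsymbol\psi\|^2. \tag{9}
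$$

Fix $\mathbf w$. Let $S$ attain (1) for $\mathbf w$, and let $\mathbf e$ be its residual vector with the entries in $S$ set to zero. Put $\mathbf z=X^T(\mathbf w-\mathbf w^t)$, so that $\mathbf r=\mathbf z+\mathbf e$ outside $S$.

Let $T$ be the set trimmed at $\mathbf w^t$, and put $A=S\setminus T$, $B=T\setminus S$ and $C=(S\cup T)^c$. Since $|A|=|B|$ and $T$ holds the largest residuals, $\|\mathbf r_A\|\le\|\mathbf r_B\|\le\|\mathbf z_B\|+\|\mathbf e_B\|$. Hence

$$
\begin{aligned}
\langle\boldsymbol\psi,\mathbf z\rangle
&\ge\|\mathbf z_C\|^2-\|\mathbf z_A\|\|\mathbf z_B\|-\|\mathbf e_C\|\|\mathbf z_C\|-\|\mathbf e_B\|\|\mathbf z_A\|\\
&\ge\big(1-\kappa-\tfrac\kappa2\big)\|\mathbf z\|^2-\|\mathbf e\|\|\mathbf z\|.
\end{aligned}
$$

Because $P\mathbf z=\mathbf z$, it follows that

$$
(1-\tfrac32\kappa)\|\mathbf z\|\le\sqrt{f(\mathbf w)}+\|P\boldsymbol\psi\|. \tag{10}
$$

By (9), $\|P\boldsymbol\psi\|\to0$, which proves the first claim.

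For the second, stop as soon as $\|P\boldsymbol\psi\|\le\eta(1+\|\boldsymbol\psi\|)$. Until then, $f(\mathbf w^t)>\eta^2$, and each step multiplies it by at most $1-\eta^2$. For fixed $\eta$, the number of steps is thus polynomial in the input length.

At termination, use $\|\boldsymbol\psi\|\le\|\mathbf z\|+\sqrt{f(\mathbf w)}$ in (10) to get

$$
(1-\tfrac32\kappa-\eta)\|\mathbf z\|\le(1+\eta)\sqrt{f(\mathbf w)}+\eta\le(1+2\eta)\sqrt{f(\mathbf w)+1}.
$$

A sufficiently small $\eta$ gives the claim. ∎

### Proof of Theorem 6

TRIP starts from $\mathbf b^0=\mathbf 0$ and repeats

$$
v^i=\frac{X(\mathbf y-\mathbf b^i)+M\mu}{G+M},\qquad\mathbf b^{i+1}=HT_k(\mathbf y-X^Tv^i).
$$

After its last step it returns $X(\mathbf y-\mathbf b^{i+1})/G$.

Let $T$ consist of Groups 1 and 2, so that $|T|=k$. Direct calculation gives $X\mathbf y=0$ and $\sum_{l\notin T}x_ly_l=0$.

Suppose $|v|<(1-a)R/2$. The residuals at $v$ have magnitude at least $R-|v|$ on $T$, and at most $aR+|v|$ elsewhere. So $T$ is the trimmed set. If $|\mu|<(1-a)R/2$, induction now gives

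$$
v^0=\frac{M\mu}{G+M},\qquad v^{i+1}=\frac{kv^i+M\mu}{G+M},\qquad|v^i|\le|\mu|, \tag{11}
$$

and the returned value is $kv^i/G$.

The least-squares estimate is $0$, and every call with $\mu=0$ returns $0$, whatever its penalty or stopping time. CRR is the case $M=0$. This proves (a).

On the input $\mathbf y=\mathbf 0$, recursion (11) and the same output formula hold for every $\mu$. Indeed, when $v^i\ne0$, the $k$ trimmed samples all have covariate $1$. A rule that stops on this input uses finitely many centers. Once $(1-a)R/2$ exceeds all their magnitudes, its transcript on the data of Section 5.1 is the same as on $\mathbf y=\mathbf 0$. This proves (b). ∎
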